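# Optimality in Quadratic-form Optimal Transport Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In classic optimal transport, the optimality of a coupling is verified by dual potentials. We prove that quadratic-form optimal transport (QOT) has no complete verification method, even for polynomial costs and uniform marginals on $[0,1]$. No algorithm decides, given a polynomial $h$ in two variables with integer coefficients, whether the comonotone coupling is a minimizer for the Gromov–Wasserstein-type cost $h(|x-x'|^2,|y-y'|^2)$. This holds already for polynomials of bounded degree. Consequently, every sound system of finite optimality certificates misses some true instances. For general polynomial costs in four variables, we classify the piecewise uniform couplings with rational data: the optimality of such a coupling is decidable if and only if it is not singular. In particular, it is undecidable for the diamond, V- and X-transports, and decidable for the independent coupling.

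**MSC classification 2020:** 49Q22; 03D35; 62H05; 90C20

## 1 Introduction

Let $\Pi$ be the set of probability measures on $[0,1]^2$ with uniform marginals, and let $\pi_{\rm com}\in\Pi$ be the comonotone coupling, which is the uniform law on the diagonal. The classic optimal transport (OT) problem asks for a minimizer of $\int c\,\mathrm d\pi$ over $\Pi$. When $c$ is a polynomial, one can always find out whether $\pi_{\rm com}$ is a minimizer. The dual potentials are obtained by integrating along the diagonal, and one polynomial inequality remains to be checked.

Wang and Zhang (2025) introduced *quadratic-form optimal transport* (QOT), the problem

$$
\text{to minimize}\quad Q_c(\pi):=\iint c(x,y,x',y')\,\mathrm d\pi(x,y)\,\mathrm d\pi(x',y')\qquad\text{subject to}\quad \pi\in\Pi .
$$

With general marginals, their framework covers inequality minimization, Kendall's tau and the Gromov–Wasserstein (GW) distance. They solved several classes explicitly, and they observed that explicit solutions are rare and that duality is generally unavailable. This raises the question of whether any method can take the place of duality.

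**Verifying a candidate.** We consider the simplest version of the question, in which the candidate is given and both marginals are uniform. Take

$$
c(x,y,x',y')=h\big(|x-x'|^2,|y-y'|^2\big),\qquad h\in\mathbb Z[s,t]. \tag{1.1}
$$

These are type-XX costs of GW type in the terminology of Wang and Zhang (2025). Their Theorem 9 shows that $\pi_{\rm com}$ is a minimizer when $h$ is submodular. Our main result, Theorem 7, shows that no algorithmically checkable condition on $h$ is both necessary and sufficient. From a Diophantine equation we compute a polynomial $h$ such that $\pi_{\rm com}$ is a minimizer exactly when the equation has no solution.

The following example shows how integers enter a transport problem with continuous marginals.

**Example 1.** For $c=\frac12((x-y)^2-(x'-y')^2)^2$, the transport cost is the variance of $(X-Y)^2$. It vanishes exactly when $|X-Y|$ is a constant $t$. A positive constant is feasible if and only if $t=1/(2k)$ for an integer $k$. It is attained by cutting $[0,1]$ into $2k$ equal intervals and exchanging them in adjacent pairs. This fact is known; see Mao et al. (2019) on two-point laws of sums of two uniform variables. Lemma 4 gives a quantitative version.

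Earlier hardness results concern finite spaces. They include the hardness of checking local optimality in quadratic programming (Murty and Kabadi, 1987) and of discrete GW problems (Breitung et al., 2026; Soh, 2026). Those problems are decidable. On the positive side, Zhang et al. (2024) and Rioux et al. (2026) developed dual representations of GW problems. Chen et al. (2024) certify optimality in many discrete instances by semidefinite programming, and Mula and Nouy (2022) treat polynomial costs by moment methods. Wang and Zhang (2026) give further sufficient conditions for the diamond transport. Corollary 11 shows that, for the costs (1.1), no method producing finite certificates can be complete.

The general plan, which is to find a tight inequality with a discrete set of equality cases and then invoke Hilbert's tenth problem, is due to Hatami and Norine (2011) for graph densities. See also Debus and Schabert (2026) for an undecidability result on symmetric functions. In those settings, arbitrary polynomials in the basic statistics are available. QOT presents two further difficulties. The objective has degree only two in $\pi$, and the whole construction must be carried by one polynomial of the two distances. We generate higher degrees from the marginal constraint, through a Legendre transform. We then show that short and long distances in (1.1) separately control the quadratic and linear terms of the cost near $\pi_{\rm com}$.

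Section 2 fixes the framework, and Section 3 collects general properties. Section 4 encodes a Diophantine equation in a local quadratic-form cost. Section 5 applies this to general polynomial costs, and Section 6 to the costs (1.1). Section 7 lists open questions, and Appendix A contains two omitted proofs. Table 1 summarizes the results.

| Cost function $c$ | Candidate | Optimality is | Location |
|---|---|---|---|
| polynomial with $Q_c$ convex, including classic OT | $\pi_{\rm com}$ | decidable | Proposition 2 |
| polynomial | piecewise uniform and not singular, e.g. $\pi_{\rm ind}$ | decidable | Theorem 6 |
| polynomial | piecewise uniform and singular, e.g. $\pi_{\rm dia}$, $\pi_{\rm v}$, $\pi_{\rm x}^{1/2}$ | undecidable | Theorem 6 |
| $h((x-x')^2,(y-y')^2)$, $h$ polynomial | $\pi_{\rm com}$ or $\pi_{\rm ant}$ | undecidable | Theorem 7 |

*Table 1. Both marginals are uniform on $[0,1]$, and all data are rational.*

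## 2 Framework

Write $S=[0,1]^2$. For $z=(x,y)$, put $w(z)=y-x$ and $\bar z=(1,1)-z$. The images of $\pi\in\Pi$ under $z\mapsto\bar z$ and $(x,y)\mapsto(x,1-y)$ are denoted by $\bar\pi$ and $\pi^\flat$.

The antimonotone coupling is $\pi_{\rm ant}=\pi_{\rm com}^\flat$, and the X-transport is $\pi_{\rm x}^\lambda=\lambda\pi_{\rm com}+(1-\lambda)\pi_{\rm ant}$. The V-transport $\pi_{\rm v}$, the diamond transport $\pi_{\rm dia}$ and the independent coupling $\pi_{\rm ind}$ are the uniform laws on $\{y=|2x-1|\}$, on $\{|2x-1|+|2y-1|=1\}$ and on $S$, respectively.

A coupling is *piecewise uniform* if it is a finite mixture, with rational weights, of uniform laws on segments and triangles with rational vertices. A *shuffle* is a coupling that rearranges finitely many intervals by translations.

**Definition 1.** Fix $\pi_0\in\Pi$ and a class of polynomial costs with rational coefficients. A *certificate system* is an algorithm that reads a cost $c$ in the class and a finite string, and accepts only if $\pi_0$ minimizes $Q_c$. It is *complete* if every cost in the class minimized by $\pi_0$ is accepted with some string.

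We use two classic results.

**Fact 1** (Tarski, 1951). The truth of a first-order statement about real numbers, built from polynomial inequalities with rational coefficients, is decidable.

Call $P\in\mathbb Z[X_1,\dots,X_n]$ *solvable* if $P(k_1^2,\dots,k_n^2)=0$ for some integers $k_1,\dots,k_n\ge0$.

**Fact 2** (Davis, Putnam, Robinson and Matiyasevich; see Matiyasevich, 1993). There are $n,D\ge1$ and an algorithm that converts a Turing machine into a polynomial $P\in\mathbb Z[X_1,\dots,X_n]$ of degree at most $D$, which is solvable if and only if the machine halts.

This form follows from the Diophantine representation of the halting set by writing each unknown as a sum of four squares. In particular, the set of unsolvable $P$ is not recursively enumerable. We fix $n$ and $D$ throughout, consider only such polynomials $P$, and set

$$
N=3D+3,\qquad K=2N .
$$

Objects that do not depend on $P$ are chosen once and built into our algorithms. The letter $C$ denotes positive constants, which may change from line to line. Each of them is either independent of $P$ or computable from $P$.

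## 3 General properties

We first expand the transport cost around $\pi_{\rm com}$. For a smooth function $f$, define

$$
\begin{aligned}
Tf(x,y)&=f(x,y)-f(x,x)-\int_x^y\partial_2f(s,s)\,\mathrm ds\\
&=-w^2\int_0^1\!\!\int_0^s\partial_1\partial_2f(x+rw,x+sw)\,\mathrm dr\,\mathrm ds .
\end{aligned}\tag{3.1}
$$

Thus $Tf$ is the unique function with the same mixed derivative as $f$ that vanishes, with its gradient, on the diagonal. Symmetrizing $c$ in $(z,z')$ does not change $Q_c$. For a smooth symmetric $c$, put

$$
L_c=2\,T\Big[\int_0^1c(\,\cdot\,,(s,s))\,\mathrm ds\Big],\qquad B_c=T_zT_{z'}c .
$$

**Lemma 1.** *The functions $L_c/w^2$ and $B_c(z,z')/(w(z)^2w(z')^2)$ are smooth, and for all $\pi\in\Pi$,*

$$
Q_c(\pi)-Q_c(\pi_{\rm com})=\int L_c\,\mathrm d\pi+\iint B_c\,\mathrm d\pi\otimes\mathrm d\pi. \tag{3.2}
$$

*Proof.* Smoothness follows from the second line of (3.1). The first line and the marginal constraints give $\int Tf\,\mathrm d\pi=\int f\,\mathrm d(\pi-\pi_{\rm com})$. Apply this identity in each variable after expanding $\pi=\pi_{\rm com}+(\pi-\pi_{\rm com})$. ∎

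For convex problems, Kantorovich duality gives a finite test.

**Proposition 2.** *Let $c$ be a symmetric rational polynomial such that $Q_c$ is convex on $\Pi$. Then $\pi_{\rm com}$ is a minimizer if and only if $L_c\ge0$ on $S$. This condition is decidable.*

*Proof.* The last term in (3.2) is the integral of $c$ against $(\pi-\pi_{\rm com})^{\otimes2}$, which is nonnegative by convexity. So the condition is sufficient.

Conversely, suppose $L_c(x_0,y_0)<0$. We may take $(x_0,y_0)$ in the interior of $S$. Move an interval of length $t$ from $x_0$ to $y_0$, and shift the points in between by $t$ in the opposite direction. For this shuffle, (3.2) equals $tL_c(x_0,y_0)+O(t^2)$, which is negative for small $t$. Decidability follows from Fact 1. ∎

Without convexity, a failure of optimality still has a finite witness.

**Proposition 3.** *If $\pi_0$ is piecewise uniform, then the rational polynomial costs that are not minimized by $\pi_0$ form a recursively enumerable set.*

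*Proof.* Shuffles with pieces of equal length are weakly dense in $\Pi$ (Mikusiński et al., 1992), and $Q_c$ is weakly continuous. The costs of these shuffles and of $\pi_0$ are computable rational numbers. Search for a shuffle that is cheaper than $\pi_0$. ∎

## 4 Diophantine equations as quadratic-form costs

In this section, $\zeta=(\xi,\eta)$ is a local coordinate and $\omega=\eta-\xi$.

### 4.1 An integrality estimate

**Lemma 4.** *Let $\gamma$ be a compactly supported measure on $\mathbb R^2$ of mass $p\le1$, with both marginals bounded by Lebesgue measure. For $t>0$, put*

$$
\delta=\int(\xi^2+\eta^2)\,\mathrm d\gamma-\frac{p^3}6,\qquad \varepsilon=\int(\omega^2-t^2)^2\,\mathrm d\gamma .
$$

*Then $\delta\ge0$, $(\int\omega\,\mathrm d\gamma)^2\le2p\delta$, and*

$$
\operatorname{dist}(p,2t\mathbb Z)\le10\,\delta^{1/3}+2\,\varepsilon^{1/2}t^{-2}.
$$

*Proof.* Assume $p>0$. Let $\Omega=[-p/2,p/2]$, and let $g\le1$ be the density of either marginal. Then

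$$
\int s^2g(s)\,\mathrm ds-\frac{p^3}{12}=\int\Big|s^2-\frac{p^2}4\Big|\,|g-\mathbf 1_\Omega|\,\mathrm ds\ge0. \tag{4.1}
$$

Applying (4.1) to the centered marginals gives $p\delta\ge(\int\xi\,\mathrm d\gamma)^2+(\int\eta\,\mathrm d\gamma)^2$. This proves the first two claims.

At distance at least $r$ from both points $\pm p/2$, the weight in (4.1) is at least $r^2$. Hence $\|g-\mathbf 1_\Omega\|_1\le4r+\delta/r^2$ for all $r>0$, and so $\|g-\mathbf 1_\Omega\|_1\le5\delta^{1/3}$.

Let $\varphi(s)=\operatorname{dist}(s,2t\mathbb Z)-t/2$. This function is even, 1-Lipschitz and bounded by $t/2$, and $\varphi(s\pm t)=-\varphi(s)$. Since $\int_0^r\varphi=-r(t-r)/2$ for $r\in[0,t]$, we have

$$
\Big|\int_\Omega\varphi\Big|\ge\frac t4\operatorname{dist}(p,2t\mathbb Z).
$$

Moreover, $|\varphi(\xi)+\varphi(\eta)|\le\big||\omega|-t\big|\le|\omega^2-t^2|/t$. Integrating against $\gamma$ and using Cauchy–Schwarz gives $2|\int_\Omega\varphi|\le\varepsilon^{1/2}/t+5t\delta^{1/3}$. The last claim follows. ∎

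### 4.2 A local model

Fix linear forms $\ell_1,\dots,\ell_R$ in $p=(p_0,\dots,p_n)$, with positive integer coefficients, such that:

- for each $k\le K$, the powers $\ell_r^k$ span the homogeneous polynomials of degree $k$;
- $\ell_{r+1}\ge2\ell_r$ coefficientwise.

The forms with coefficients in $\{1,\dots,K+1\}$ have the first property, because a polynomial of degree at most $K$ that vanishes on this grid is zero. Rescaling them gives the second property. Let $J=\{0,\dots,n+R\}$.

**Definition 2.** A *configuration* is a family $\gamma=(\gamma_j)_{j\in J}$ of measures on the unit disc with the following two properties. Both marginals of each $\gamma_j$ are bounded by Lebesgue measure. The first marginal of $\sum_{j>n}\gamma_j$ is bounded by Lebesgue measure restricted to $[0,\infty)$.

A *model* is a functional

$$
\mathcal M(\gamma)=\sum_{j\in J}\int\lambda_j\,\mathrm d\gamma_j+\sum_{i,j\in J}\iint\kappa_{ij}(\zeta-\zeta')\,\mathrm d\gamma_i(\zeta)\,\mathrm d\gamma_j(\zeta'),
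$$

where $\lambda_j$ and $\kappa_{ij}$ are rational polynomials, $\kappa_{ij}(\zeta)=\kappa_{ji}(-\zeta)$, each $\kappa_{ii}$ is constant, and $\kappa_{ij}=0$ when $i,j>n$.

**Proposition 5.** *From $P$ one can compute a model $\mathcal M$ and a constant $C$ with the following properties.*

*(i) If $P$ is unsolvable, then $\mathcal M(\gamma)\ge-C\sum_j\int|\zeta|^K\,\mathrm d\gamma_j$ for every configuration $\gamma$.*

*(ii) If $P$ is solvable, then for small $t>0$ there are configurations $\gamma^t$ with $\mathcal M(\gamma^t)=-t^K+O(t^{K+1})$. Each $\gamma_j^t$ is a shuffle of Lebesgue measure on an interval $\Omega_j$ lying within $O(t)$ of the origin.*

*Proof.* Let $p_j$ be the mass of $\gamma_j$, and write $p=(p_0,\dots,p_n)$. The intended values are $p_0=t^2$ and $p_i=2k_it$. Define the polynomials

$$
\tilde P(p)=(4p_0)^DP\Big(\frac{p_1^2}{4p_0},\dots,\frac{p_n^2}{4p_0}\Big),\qquad
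F(p)=\sum_{i=1}^n\Big(p_0^2p_i-\frac{p_i^3}6\Big)+\tilde P(p)^2-p_0^N,
$$

and the model

$$
\mathcal V(\gamma)=\int\omega^2\,\mathrm d\gamma_0+\sum_{i=1}^n\Big[\int(\xi^2+\eta^2+\omega^4)\,\mathrm d\gamma_i-2\iint(\omega-\omega')^2\,\mathrm d\gamma_i\,\mathrm d\gamma_0\Big].
$$

*Step 1: $\mathcal V+F$ detects solutions.* Put $\delta_0=\int\omega^2\,\mathrm d\gamma_0$. For $1\le i\le n$, let $\delta_i,\varepsilon_i$ be the quantities of Lemma 4 for $\gamma_i$, with $t^2=p_0$. Expanding the squares gives

$$
\begin{aligned}
\mathcal V+F={}&\delta_0+\sum_{i=1}^n(\delta_i+\varepsilon_i)+\tilde P^2-p_0^N\\
&+\sum_{i=1}^n\Big(4\int\omega\,\mathrm d\gamma_i\int\omega\,\mathrm d\gamma_0-2p_i\delta_0\Big).
\end{aligned}\tag{4.2}
$$

Suppose that $p_0,\dots,p_n\le p_*:=1/(10n)$. By Lemma 4 and Cauchy–Schwarz, the $i$th term in the second line is at least $-3p_*(\delta_i+\delta_0)-2p_*\delta_0$. Therefore

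$$
\mathcal V+F\ge\frac12\sum_{i=1}^n(\delta_i+\varepsilon_i)+\tilde P^2-p_0^N .
$$

If $\mathcal V+F<0$, then $p_0>0$, $\delta_i,\varepsilon_i\le2p_0^N$, and $|\tilde P(p)|\le p_0^{N/2}\le p_0^{D+1}$. Lemma 4 gives integers $k_i\ge0$ such that $2k_it$ is a point of $2t\mathbb Z$ nearest to $p_i$ and

$$
|p_i-2k_it|\le16\,p_0^{D+1}.
$$

Let $C_0$ be a Lipschitz constant of $\tilde P$ on $[0,1]^{n+1}$ for the maximum norm. Then

$$
(4p_0)^D\,|P(k_1^2,\dots,k_n^2)|\le(1+16C_0)\,p_0^{D+1}.
$$

If $p_0<1/(1+16C_0)$, the integer $P(k_1^2,\dots,k_n^2)$ must be zero. Thus, for unsolvable $P$, we have $\mathcal V+F\ge0$ whenever the masses are below a computable threshold.

*Step 2: replacing $F$ by a model.* The polynomial $F$ has degree at most $K$ and has no constant or linear terms. Expand its terms of degree at least three in powers of the forms $\ell_r$. This gives

$$
F(p)=q(p)-\sum_{r=1}^R\phi_r(\ell_r(p)),
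$$

where $q$ is a rational quadratic form and each $\phi_r(s)=s^2/2+O(s^3)$ is a rational polynomial.

Near zero, $\phi_r$ is strictly convex. Its local Legendre transform is analytic, with derivative $(\phi_r')^{-1}$, and so has computable rational Taylor coefficients. Let $\psi_r(\theta)=\theta^2/2+O(\theta^3)$ be the Taylor polynomial of degree $K$ of this transform. Young's inequality gives, for small $s,\theta\ge0$,

$$
\psi_r(\theta)-\theta s\ge-\phi_r(s)-C\theta^{K+1}. \tag{4.3}
$$

When $\theta=\phi_r'(s)$, the left side equals $-\phi_r(s)+O(s^{K+1})$.

Let $\sigma_r=\gamma_{n+1}+\dots+\gamma_{n+r}$, and let $\theta_r$ be its mass. Define

$$
\mathcal A(\gamma)=q(p)+\sum_{r=1}^R\Big[\int\psi_r'(\xi)\,\mathrm d\sigma_r-\theta_r\ell_r(p)\Big],\qquad\mathcal M=\mathcal V+\mathcal A .
$$

Products of two masses correspond to constant kernels, and no product involves two indices greater than $n$. Hence $\mathcal M$ is a model.

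*Step 3: proof of (i).* First suppose that all the $\gamma_j$ are supported in the disc of radius $\rho$. Then $p_j\le2\rho$ and $\theta_r\le\rho$. Choose $\rho$ so small that Step 1 and (4.3) apply and each $\psi_r'$ is increasing on $[0,\rho]$. These requirements are polynomial inequalities, so suitable $\rho$ and $C$ can be computed by Fact 1.

The first marginal of $\sigma_r$ lives on $[0,\rho]$ and has density at most one. Consequently,

$$
\int\psi_r'(\xi)\,\mathrm d\sigma_r\ge\int_0^{\theta_r}\psi_r'(s)\,\mathrm ds=\psi_r(\theta_r).
$$

By (4.3) and Step 1,

$$
\mathcal M\ge\mathcal V+F-C\sum_jp_j^{K+1}\ge-C\sum_jp_j^{K+1}.
$$

At least half of the mass of $\gamma_j$ satisfies $|\xi|\ge p_j/4$. Thus $p_j^{K+1}\le C\int|\zeta|^K\,\mathrm d\gamma_j$, which proves (i) in this case.

For a general configuration, discard the mass outside the disc of radius $\rho$. This mass is at most $\rho^{-K}\sum_j\int|\zeta|^K\,\mathrm d\gamma_j$, and discarding it changes $\mathcal M$ by at most $C$ times that amount.

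*Step 4: proof of (ii).* Let $P(k_1^2,\dots,k_n^2)=0$. Set $p_0=t^2$ and $p_i=2k_it$ for $1\le i\le n$, and let $\Omega_j=[-p_j/2,p_j/2]$ for $j\le n$. Let $\gamma_0^t$ be the identity coupling of $\Omega_0$. For $1\le i\le n$, let $\gamma_i^t$ cut $\Omega_i$ into $2k_i$ intervals of length $t$ and exchange them in adjacent pairs. Then (4.2) gives $\mathcal V+F=-t^K$.

Put $\theta_0=0$ and $\theta_r=\phi_r'(\ell_r(p))=\ell_r(p)(1+O(t))$. These numbers increase in $r$ for small $t$. Let $\gamma_{n+r}^t$ be the identity coupling of $\Omega_{n+r}=[\theta_{r-1},\theta_r]$. Then $\int\psi_r'(\xi)\,\mathrm d\sigma_r=\psi_r(\theta_r)$, and hence $\mathcal A=F+O(t^{K+1})$. ∎

### 4.3 Placing the model in the unit square

For each $j\in J$, choose rational *nodes* $a_j,b_j,a_j',b_j'$. We require that $a_j=0$ for $j>n$, and that all other nodes are distinct points of $(0,1)$. Let $Z$ consist of the *sites*

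$$
z_j:=(a_j,b_j),\qquad(b_j,a_j'),\qquad(a_j',b_j'),\qquad(b_j',a_j),\qquad j\in J .
$$

Let $Z^+\supseteq Z$ be a finite set of rational points of $S$. Let $A\ge0$ be a rational polynomial that vanishes on the diagonal and is positive on $Z^+$. Put

$$
\Lambda(z)=A(z)\prod_{e\in Z^+}|z-e|^K,\qquad I(\pi)=\int\Lambda\,\mathrm d\pi .
$$

Choose small disjoint closed discs $U_e$ of equal radius around the points $e\in Z^+$, on which $A>0$. On $S$ we then have

$$
|z-e|^K\le C\Lambda(z)\ \text{ in }U_e,\qquad A\le C\Lambda\ \text{ outside the discs}. \tag{4.4}
$$

For $\pi\in\Pi$, restrict $\pi$ to the discs $U_{z_j}$ and translate their centers to the origin. The result is a configuration $\gamma^\pi$; its second defining property holds because $a_j=0$ for all $j>n$. If $P$ is unsolvable, Proposition 5(i) and (4.4) give

$$
\mathcal M(\gamma^\pi)\ge-C\,I(\pi)\qquad\text{for all }\pi\in\Pi. \tag{4.5}
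$$

If $P$ is solvable, define a shuffle $\pi_t$ by the cycles

$$
a_j+\Omega_j\to b_j+\Omega_j\to a_j'+\Omega_j\to b_j'+\Omega_j\to a_j+\Omega_j,\qquad j\in J.
$$

The first arrow follows $\gamma_j^t$, the other arrows are translations, and all remaining points are fixed. For small $t$ these intervals lie in $[0,1]$ and do not overlap. The part of $\pi_t$ off the diagonal has mass $O(t)$ and lies within $O(t)$ of $Z$. Hence

$$
\mathcal M(\gamma^{\pi_t})=-t^K+O(t^{K+1}),\qquad I(\pi_t)=O(t^{K+1}). \tag{4.6}
$$

## 5 The diamond transport and other couplings

We first allow all polynomials in four variables with rational coefficients as costs.

**Theorem 6.** *Let $\pi_0\in\Pi$.*

*(i) Suppose that $\pi_0$ is concentrated on the zero set of a nonzero rational polynomial. From $P$ one can compute a rational polynomial cost that is minimized by $\pi_0$ if and only if $P$ is unsolvable.*

*(ii) If $\pi_0$ is piecewise uniform and not singular, then it is decidable whether $\pi_0$ minimizes a given rational polynomial cost.*

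*Consequently, the optimality of a piecewise uniform coupling is decidable if and only if that coupling is not singular.*

*Proof.* (i) Let $g$ be the given polynomial. The coordinate axes have $\pi_0$-measure zero, so we may assume that neither $x$ nor $y$ divides $g$. Take $A=w^2g^2$, choose generic nodes so that $A>0$ on $Z$, and let $Z^+=Z$.

By Hermite interpolation, there are rational polynomials $\chi_j$ divisible by $A$ such that $\chi_j-1$ vanishes to order $K$ at $z_j$, and $\chi_j$ vanishes to order $K$ at every other site. By (4.4), $|\chi_j-\mathbf 1_{U_{z_j}}|\le C\Lambda$ on $S$. Define

$$
c(z,z')=\sum_j\chi_j(z)\lambda_j(z-z_j)+\sum_{i,j}\chi_i(z)\chi_j(z')\kappa_{ij}\big((z-z_i)-(z'-z_j)\big)+M\Lambda(z).
$$

Then $Q_c(\pi_0)=0$ and

$$
|Q_c(\pi)-\mathcal M(\gamma^\pi)-M\,I(\pi)|\le C\,I(\pi),
$$

where $C$ does not depend on $M$. Take an integer $M$ larger than the sum of this constant and the one in (4.5). If $P$ is unsolvable, then $Q_c\ge0$ on $\Pi$. If $P$ is solvable, then $Q_c(\pi_t)<0$ for small $t$, by (4.6).

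(ii) Let $c$ have degree at most $d$. Then $Q_c(\pi)$ is a rational polynomial of degree at most two in the moments $(\int x^ay^b\,\mathrm d\pi)_{1\le a,b\le d}$.

The measure $\pi_0$ dominates a positive multiple of Lebesgue measure on some rectangle. On it we may add small linear combinations of densities $f_1(x)f_2(y)$, where $f_1,f_2$ are polynomials with mean zero on the respective sides. This preserves the marginals, and the moments of $f_1,f_2$ of orders $1,\dots,d$ are arbitrary. So the moment vector of $\pi_0$ is an interior point of the feasible set.

A quadratic polynomial is minimized at an interior point if and only if its gradient vanishes there and its Hessian is positive semidefinite. The moments of $\pi_0$ are computable rational numbers, so both conditions are decidable.

Finally, a singular piecewise uniform coupling is concentrated on finitely many rational lines. The last assertion therefore follows from (i), (ii) and Fact 2. ∎

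Part (i) covers all five couplings displayed in Figure 1 of Wang and Zhang (2025). For polynomial costs and uniform marginals, the proof of (ii) completes their necessary condition for the independent coupling (their Proposition 15) to a characterization.

## 6 Gromov–Wasserstein-type cost functions

The cost in Theorem 6 can see the position of each point. We now show that the two distances $|x-x'|$ and $|y-y'|$ are enough.

**Theorem 7.** *There are an integer $d$ and an algorithm that converts $P$ into a polynomial $h\in\mathbb Z[s,t]$ of degree at most $d$, such that the following hold for the cost (1.1) and uniform marginals on $[0,1]$.*

*(i) If $P$ is unsolvable, then $\pi_{\rm com}$ is a minimizer.*

*(ii) If $P$ is solvable, then there are strictly cheaper shuffles arbitrarily close to $\pi_{\rm com}$ in total variation.*

*Hence both the global and the local optimality of $\pi_{\rm com}$ are undecidable for these costs.*

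The same holds for $\pi_{\rm ant}$ by reflection. By Proposition 3, the global problem is many-one equivalent to the complement of the halting problem.

We specialize Section 4.3 as follows. The nonzero nodes are distinct numbers of the form $3\cdot10^{-k}$ with $k\ge3$, and

$$
A=w^2,\qquad Z^+=Z\cup\bar Z,\qquad\Gamma=\{0\}\cup\{\pm w(e):e\in Z\}.
$$

The nonzero nodes satisfy no nontrivial integer relation with coefficients of absolute value at most nine. Moreover, the sites are the edges of a simple graph on the nodes that has no triangles. It follows that

$$
w(e)+w(e')\notin\Gamma\ \text{ for all }e,e'\in Z,\qquad w(e)-w(e')\notin\Gamma\ \text{ for }e\ne e'. \tag{6.1}
$$

Call a smooth function $H(u,v)$ a *kernel* if it is even in each variable. We identify it with the cost $H(z-z')$ and write $\Delta_H(\pi)=Q_H(\pi)-Q_H(\pi_{\rm com})$. The characterization of $T$ after (3.1) shows that $T$ commutes with the reflection $z\mapsto\bar z$. Thus

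$$
L_H(\bar z)=L_H(z),\qquad B_H(\bar z,\bar z')=B_H(z,z'),\qquad\Delta_H(\pi^\flat)=\Delta_H(\pi). \tag{6.2}
$$

Index the coefficients of a model by the sites $z_j$, and set them to zero whenever another site is involved. A kernel $H$ *realizes* the model if, for all $e,e'\in Z$,

$$
\begin{aligned}
L_H(e+\zeta)&=\lambda_e(\zeta)+O(|\zeta|^K),\\
B_H(e+\zeta,e'+\zeta')&=\kappa_{ee'}(\zeta-\zeta')+O(|\zeta|^K+|\zeta'|^K).
\end{aligned}
$$

The next two lemmas are proved in Appendix A.

**Lemma 8.** *(i) Every model is realized by a rational polynomial kernel. The kernel can be computed from the model, and its degree is bounded independently of the model.*

*(ii) The zero model is realized by a rational polynomial kernel $H_1$ with $L_{H_1}\ge\Lambda$ on $S$.*

Let $E$ be the finite set obtained from $Z-Z$ by all sign changes of the coordinates. Define the nonnegative polynomial kernel

$$
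H_2(u,v)=\prod_{g\in\Gamma}(v-u-g)^K(v+u-g)^K\prod_{f\in E}|(u,v)-f|^K .
$$

**Lemma 9.** *For $\pi\in\Pi$, we have $Q_{H_2}(\pi)=0$ if and only if $\pi\in\{\pi_{\rm com},\pi_{\rm ant}\}$.*

By (6.2), a kernel that realizes a model near $Z$ also produces a mirror copy near $\bar Z$. We must control the interaction of the two copies. Let $m(\pi)$ be the mass of $\bigcup_{e\in Z}U_e$, and put

$$
\mathcal D(\pi)=I(\pi)+m(\pi)m(\bar\pi).
$$

For $e,e'\in Z$, the point $(u,v)=e-\bar e'$ is close to $(-1,-1)$ and satisfies $v-u=w(e)+w(e')\notin\Gamma$. So $H_2$ is positive there. Taking the discs small enough, we obtain

$$
m(\pi)m(\bar\pi)\le C\,Q_{H_2}(\pi). \tag{6.3}
$$

Suppose now that a polynomial kernel $H$ realizes $\mathcal M$. Let $L^0$ and $B^0$ be the integrands of $\mathcal M(\gamma^\pi)+\mathcal M(\gamma^{\bar\pi})$. They are the coefficients of the model on the corresponding discs and on their mirror images, and are zero elsewhere. Apply Taylor's theorem inside the discs and Lemma 1 outside them. With (4.4) and (6.2), this gives $|L_H-L^0|\le C\Lambda$ and

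$$
|B_H-B^0|(z,z')\le C\big(\Lambda(z)w(z')^2+w(z)^2\Lambda(z')+\mathbf 1_{\rm mix}(z,z')\big). \tag{6.4}
$$

Here $\mathbf 1_{\rm mix}$ indicates that one point lies in a disc around $Z$ and the other in a disc around $\bar Z$. Integrating in (3.2) yields

$$
\big|\Delta_H(\pi)-\mathcal M(\gamma^\pi)-\mathcal M(\gamma^{\bar\pi})\big|\le C\,\mathcal D(\pi), \tag{6.5}
$$

with $C$ computable from the coefficients of $H$ and $\mathcal M$.

**Lemma 10.** *There is a rational polynomial kernel $H_*$, independent of $P$, such that*

$$
\Delta_{H_*}(\pi)\ge\min\{\mathcal D(\pi),\mathcal D(\pi^\flat)\}\qquad\text{for all }\pi\in\Pi,
$$

*and $\Delta_{H_*}(\pi_t)=O(t^{K+1})$ for the shuffles $\pi_t$ of Section 4.3.*

*Proof.* Let $H_*=2H_1+MH_2$, where $M$ is a large integer. Lemma 8(ii) and (6.4) give

$$
\Delta_{H_1}(\pi)\ge\Big(1-C\int w^2\,\mathrm d\pi\Big)I(\pi)-C\,m(\pi)m(\bar\pi).
$$

Let $\delta=1/(2C)$. If $\int w^2\,\mathrm d\pi\le\delta$, then (6.3) gives $\Delta_{H_*}(\pi)\ge\mathcal D(\pi)$ for all large $M$. If $\int w^2\,\mathrm d\pi^\flat\le\delta$, the same argument gives $\Delta_{H_*}(\pi)\ge\mathcal D(\pi^\flat)$.

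The couplings for which both integrals are at least $\delta$ form a weakly compact set that excludes $\pi_{\rm com}$ and $\pi_{\rm ant}$. By Lemma 9, $Q_{H_2}$ is bounded away from zero on this set. Since $\Delta_{H_1}$ and $\mathcal D$ are bounded, the inequality holds there as well for large $M$.

For the second claim, note that $m(\bar\pi_t)=0$, so $\mathcal D(\pi_t)=O(t^{K+1})$. By (6.5), $\Delta_{H_1}(\pi_t)=O(t^{K+1})$. Pairs of diagonal points contribute nothing to $Q_{H_2}(\pi_t)$. The remaining pairs have total mass $O(t)$, and their differences lie within $O(t)$ of $E$ or of a line $v-u\in\Gamma$. Hence $Q_{H_2}(\pi_t)=O(t^{K+1})$. ∎

*Proof of Theorem 7.* Compute the model $\mathcal M$ of Proposition 5 and a kernel $H_0$ that realizes it. From the constants in (4.5) and (6.5), compute an integer $M$ such that, if $P$ is unsolvable,

$$
\Delta_{H_0}(\pi)\ge-M\,\mathcal D(\pi)\qquad\text{for all }\pi\in\Pi .
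$$

Here we used $I(\bar\pi)=I(\pi)$. Set $H=H_0+MH_*$. It is even in each variable, so a positive multiple of it has the form $h(u^2,v^2)$ with $h\in\mathbb Z[s,t]$. Its degree is bounded independently of $P$.

If $P$ is unsolvable, apply the last display to both $\pi$ and $\pi^\flat$. By (6.2),

$$
\Delta_{H_0}(\pi)\ge-M\min\{\mathcal D(\pi),\mathcal D(\pi^\flat)\}.
$$

Lemma 10 then gives $\Delta_H\ge0$ on $\Pi$.

If $P$ is solvable, then $\gamma^{\bar\pi_t}=0$. Thus (4.6), (6.5) and Lemma 10 give

$$
\Delta_H(\pi_t)=-t^K+O(t^{K+1})<0
$$

for small $t$. The total variation distance from $\pi_t$ to $\pi_{\rm com}$ is $O(t)$. Undecidability follows from Fact 2. ∎

**Corollary 11.** *There is no complete certificate system for $\pi_{\rm com}$ and the costs (1.1). The same holds for $\pi_{\rm dia}$, $\pi_{\rm v}$ and $\pi_{\rm x}^\lambda$ with general rational polynomial costs. If ZFC is consistent, then there is a cost (1.1) minimized by $\pi_{\rm com}$ for which ZFC does not prove this fact.*

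*Proof.* Given a complete system, a search over all strings would enumerate the unsolvable $P$, by Theorems 6 and 7. This contradicts Fact 2.

If $\pi_{\rm com}$ is not a minimizer, then ZFC proves so by exhibiting a cheaper shuffle, as in Proposition 3. So, if ZFC is consistent, its proofs of optimality form a certificate system. This system cannot be complete. ∎

**Remark 1.** Consider any computable hierarchy of semidefinite programs with rational data that gives lower bounds on the QOT value. By Fact 1, one can decide whether a given level reaches $Q_c(\pi_{\rm com})$. Hence there is a cost (1.1), minimized by $\pi_{\rm com}$, for which no level is exact. This is compatible with asymptotic convergence of the hierarchy, and with dual formulas whose constraints cannot be checked by an algorithm.

**Remark 2.** The undecidability requires both the nonconvex objective and the continuous marginal constraints. Proposition 2 covers the convex case. If the marginals are finitely supported with rational data, Fact 1 applies directly. If the marginal constraints are dropped, Carathéodory's theorem reduces the problem to measures with a bounded number of atoms, and Fact 1 applies again.

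## 7 Conclusion

For polynomial costs and uniform marginals, neither an algorithm nor a system of finite certificates can play the role that Kantorovich duality plays for the comonotone coupling in classic OT. Sufficient conditions such as submodularity can be enlarged, but they cannot be completed to a checkable characterization. The costs constructed here have very large degree, and our results make no claim about any particular standard GW cost. We close with three open questions.

(i) What is the smallest degree $d$ for which Theorem 7 holds?

(ii) Is the optimality of $\pi_{\rm dia}$ undecidable already within the class (1.1)? Theorem 6 uses general polynomial costs.

(iii) Does a single concave direction suffice for undecidability? Natural test cases are the variance of a polynomial $f(X,Y)$ and the type-XY costs $f(x,y)g(x',y')$. Wang and Zhang (2025) solve the latter when $f$ and $g$ are quadratic.

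## Appendix A. Omitted proofs of results from Section 6

*Proof of Lemma 8.* We first construct smooth kernels, and then replace them by polynomials.

*Step 1: short distances determine $B_H$.* Expand $T_zT_{z'}H(z-z')$ using the first line of (3.1). Near $Z\times Z$, only the values of $H$ on $[-0.01,0.01]^2$ occur. Every term other than $H(z-z')$ is evaluated near a line $v-u\in\Gamma$, and every integral term contains a derivative in $v$. Thus, if $\partial_vH=0$ near these lines, then near $Z\times Z$ we have

$$
B_H(z,z')=H(x-x',y-y')-H(x-x',y-x')-H(x-x',x-y')+H(x-x',x-x'). \tag{A.1}
$$

Consider indices $i<j$ with $i\le n$. Both coordinates of $z_i-z_j$ are nonzero. Its four reflections in the axes avoid the lines $v-u\in\Gamma$. Indeed, $w(z_i)-w(z_j)\notin\Gamma$ by (6.1), and $a_i+b_i-a_j-b_j\notin\Gamma$ because it involves at least three distinct nonzero nodes.

Moreover, one of these reflections equals $e-e'$ with $e,e'\in Z$ only if $\{e,e'\}=\{z_i,z_j\}$. This is because $|b_i-b_j|$ determines the pair $\{b_i,b_j\}$, and $z_i$ is the only site with second coordinate $b_i$.

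Take a function equal to $\kappa_{ij}(\,\cdot-(z_i-z_j))$ near $z_i-z_j$, cut it off in a small disc, and extend it evenly in both variables. For this kernel only the first term of (A.1) survives. It produces $\kappa_{ij}$ at $(z_i,z_j)$, $\kappa_{ji}$ at $(z_j,z_i)$, and zero near every other pair of sites.

For the constant $\kappa_{ii}$ with $i\le n$, take

$$
H(u,v)=-\tfrac12\kappa_{ii}\,\alpha(u)\beta(v).
$$

Here $\beta$ is an even cutoff that equals one near $\pm w(z_i)$ and is supported close to these two points. The even cutoff $\alpha$ equals one near zero. Its support is chosen afterwards, so small that it contains no nonzero difference of nodes and that $\partial_vH=0$ near the lines $v-u\in\Gamma$.

In (A.1), only pairs of sites with equal first coordinates can now contribute. The first and last terms vanish, by (6.1) and since $\beta=0$ near zero. The second term is nonzero only near $z=z_i$, and the third only near $z'=z_i$. Since $z_i$ is the only site with first coordinate $a_i$, we get $B_H=\kappa_{ii}$ near $(z_i,z_i)$ and $B_H=0$ near all other pairs.

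The sum $H'$ of these kernels has the required $B_{H'}$ near $Z\times Z$. It is supported in $[-0.1,0.1]^2$ and vanishes near the line $u=v$.

*Step 2: long distances determine $L_H$.* Call a smooth function $g$ on $\mathbb R^2$ a *profile* if $g(\bar z)=g(z)$, $g=0$ where $|w|\ge1/4$, and $g$ vanishes with its gradient on the diagonal. We construct a kernel $H^g$ that vanishes on $[-1/8,1/8]^2$ and satisfies

$$
L_{H^g}=g\qquad\text{on }S\cap\{|w|<1/2\}. \tag{A.2}
$$

Choose a smooth $\chi$ with $\chi(s)=0$ for $s\le1/2$ and $\chi(s)+\chi(2-s)=1$. Put

$$
G(z)=\tfrac12\chi(x+y)g(z),\qquad H^g(u,v)=(\partial_1G+\partial_2G)(|u|,|v|).
$$

The function $G$ is supported where $x,y\ge1/8$, so $H^g$ is smooth.

Let $z\in S$ with $|w(z)|<1/2$, and follow the segment $z-(s,s)$ for $s\in[0,1]$. Where its coordinates have opposite signs, we have $|u|+|v|<1/2$ and hence $H^g=0$. The parts of the segment in the first and third quadrants give

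$$
2\int_0^1H^g(z-(s,s))\,\mathrm ds=2G(z)+2G(\bar z)=g(z).
$$

This function vanishes with its gradient on the diagonal, so $T$ leaves it unchanged. This proves (A.2).

The function $L_{H'}(z)=2\int_0^1H'(z-(s,s))\,\mathrm ds$ is a profile. Choose a profile $g_0$ equal to $\lambda_e(\,\cdot-e)$ near each $e\in Z$, and let $g=g_0-L_{H'}$. Adding $H^g$ does not change $B_{H'}$ near $Z\times Z$. Hence the smooth kernel $H'+H^g$ realizes the model.

For (ii), choose a profile $g$ equal to $2\Lambda$ where $|w|\le1/5$. Let $\vartheta\ge0$ be smooth and even, with zero set $[-0.1,0.1]$, and put $H''(u,v)=\vartheta(v-u)\vartheta(v+u)$. Then

$$
L_{H''}(z)=2\int_0^1H''(z-(s,s))\,\mathrm ds .
$$

This is zero where $|w|\le0.1$. It is positive elsewhere on $S$, because the integrand is positive at $s=x$. For large $M$, the smooth kernel $\hat H=H^g+MH''$ therefore realizes the zero model and satisfies $L_{\hat H}\ge2\Lambda$ on $S$.

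*Step 3: polynomial kernels.* We use the standard argument of simultaneous approximation and interpolation. Let $\mathcal J(H)$ be the finite list of Taylor coefficients of order less than $K$ of $L_H$ at $Z$ and of $B_H$ at $Z\times Z$. The linear map $\mathcal J$ is continuous for the norm $\|\cdot\|$ of $C^{K+4}([-1,1]^2)$. It sends rational polynomial kernels to rational vectors, and these kernels are dense among all kernels.

The range of $\mathcal J$ is finite-dimensional, so it is spanned by the images of finitely many monomials $u^{2a}v^{2b}$. This gives a rational linear right inverse $\mathcal R$ on the range, with values in polynomial kernels of bounded degree. By Steps 1 and 2, the Taylor data of every model belong to the range. Applying $\mathcal R$ proves (i).

For (ii), let $G_k\to\hat H$ be rational polynomial kernels. Then the rational polynomial kernels $G_k-\mathcal R\mathcal J(G_k)$ lie in $\ker\mathcal J$ and also converge to $\hat H$. For every $H\in\ker\mathcal J$, Taylor's theorem together with (3.1), (4.4) and (6.2) gives

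$$
|L_H|\le C\|H\|\,\Lambda\qquad\text{on }S .
$$

Apply this bound to $G_k-\mathcal R\mathcal J(G_k)-\hat H$. For large $k$, the kernel $H_1=G_k-\mathcal R\mathcal J(G_k)$ satisfies $L_{H_1}\ge\Lambda$. ∎

*Proof of Lemma 9.* Both monotone couplings have zero cost because $0\in\Gamma$.

Conversely, suppose $Q_{H_2}(\pi)=0$. Let $\Sigma$ be the support of $\pi$, and write $w^+(z)=x+y$. By continuity, $H_2(z-z')=0$ for all $z,z'\in\Sigma$. The set $\Sigma$ has no isolated points and $E$ is finite. Hence, for all $z,z'\in\Sigma$,

$$
w(z)-w(z')\in\Gamma\qquad\text{or}\qquad w^+(z)-w^+(z')\in\Gamma. \tag{A.3}
$$

Fixing $z'$ shows that $\Sigma$ is covered by finitely many lines of slope $\pm1$. Since $\Sigma$ has no isolated points, we may discard the lines that meet it in a finite set.

Lines of both slopes cannot remain. Otherwise, choose $z$ on a line of slope $1$ and $z'$ on a line of slope $-1$. Avoiding finitely many points of $\Sigma$ on each line, we would violate (A.3).

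After replacing $\pi$ by $\pi^\flat$ if necessary, all the lines have slope $1$. The same choice of points shows that their values of $w$ differ by elements of $\Gamma$. By (6.1), no three nonzero elements of $\Gamma$ sum to zero, so there are at most two lines.

Let $(X,Y)$ have law $\pi$. We have shown that $Y-X\in\{w_0,w_0+g\}$ almost surely, for some $w_0\in\mathbb R$ and some positive $g\in\Gamma$. Since $g=3l/10^k$ for integers $l,k\ge1$, the number $1/g$ is not an integer. The common law of $X$ and $Y$ modulo $g$ therefore has a density with two values, the larger one taken on a single proper arc. No nontrivial rotation preserves this law, so $w_0\in g\mathbb Z$.

It follows that $Y-X$ does not take both signs. Its mean is zero, and hence $Y=X$ almost surely. ∎
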